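# Beyond the Best Mixture: Minimax Training on Scarce Domains with a Cascade of Twins

Claude

*Autonomous unpublished manuscript*

## Abstract

Bi-level methods such as TANDEM search for the best data mixture, and their gains are largest when some domains are scarce. We ask how the best mixture compares with the best possible use of the same data. We answer this for least squares with any number of domains, arbitrary feature covariances, and domains that may disagree. First, we determine the minimax excess validation loss up to absolute constants. Second, let $\rho$ be the ratio of the largest to the smallest domain size. The exact solution of the bi-level problem can exceed the minimax loss by a factor of order $\sqrt\rho$, even with unlimited validation data, and this order is sharp. Giving each example its own weight improves the worst case by at most $O(\log^2\rho)$. Third, a pair of twin models reduces the factor to $O(\log\rho)$ when one twin supplies labels to the other. This procedure runs about $\log_2\rho$ ordinary regressions and has one scalar parameter, which can be chosen without validation data. We extend its guarantee to kernel models, to random inputs and, asymptotically, to cross-entropy training.

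## 1 Introduction

Language models are trained on domains of very different sizes and are expected to do well on all of them. Data mixture optimization (DMO) addresses this by assigning a weight to each domain [1, 3, 4]. In its bi-level form, the inner problem trains a model on the weighted data, and the outer problem minimizes that model's validation loss over the weights.

Wang et al. [1] attack this problem with TANDEM, which scores domains by comparing two synchronized networks. They also observe that uniform weights are optimal when training and validation losses coincide. Lasting gains therefore require a gap between the two [2], and scarce data creates one. In their data-restricted experiment, tuning the mixture lowers perplexity from 31.53 to 28.07.

This leaves a more basic question than how to solve the bi-level problem. *What is the best that can be done with a collection of scarce and abundant domains, and can any mixture achieve it?*

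We show that mixtures can fall polynomially short. A feature on which the domains disagree must be learned with nearly the target weights. A feature that a large domain covers well should be protected from the noise of a small domain. A mixture applies the same weights to both.

Twin networks can resolve this conflict. We freeze one twin, blend its predictions into the labels, train the other twin, and synchronize. Doubling the weight of the predictions at each round gradually retires the small domains. Features that larger domains can teach are relearned, and the rest are preserved.

Our contributions are as follows.

- We give an explicit formula for the minimax excess loss, accurate to absolute constants for every design (Theorem 1).
- We prove that a cascade of twins attains it up to $O(\log\rho)$, with no search over the simplex (Theorem 2).
- We prove that the worst-case price of using a mixture is $\Theta(\sqrt\rho)$, and that finer domain splits cannot remove it (Theorem 3).

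## 2 Methodology

We state the model, present the cascade, and compare it with reweighting. Proofs are in the appendices. Throughout, $c$ and $C$ denote positive absolute constants.

### 2.1 Problem Formulation

Domain $m\in\{1,\dots,M\}$ has $n_m$ fixed inputs $x_{mi}\in\mathbb R^d$. Its labels $y_{mi}$ equal $x_{mi}^\top\theta_m$ plus independent $N(0,\sigma^2)$ noise. Put
$$\Sigma_m=\frac1{n_m}\sum_i x_{mi}x_{mi}^\top,\qquad \|w\|_m^2=w^\top\Sigma_mw,\qquad \rho=\frac{n_{\max}}{n_{\min}}.$$
The matrices $\Sigma_m$ may be singular and need not commute. We assume that their sum is invertible. Our procedures do not depend on the choice of coordinates, so we normalize $\sum_m\Sigma_m=I$.

Let $\mathcal L^m_{\rm train}$ be the mean squared error on domain $m$, and let $\mathcal L^m_{\rm val}$ be its expectation over fresh labels. As in [1], the target is $\mathcal L_{\rm val}=\sum_m\mathcal L^m_{\rm val}$. Its minimizer is $w^*=\sum_m\Sigma_m\theta_m$, and the excess loss is
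$$\mathcal E(w)=\mathcal L_{\rm val}(w)-\mathcal L_{\rm val}(w^*)=\|w-w^*\|^2 .$$
With unlimited validation data, the bi-level problem over the simplex $\mathcal A$ is
$$\min_{\alpha\in\mathcal A}\mathcal E(w(\alpha)),\qquad w(\alpha)\in\arg\min_w\sum_m\alpha_m\mathcal L^m_{\rm train}(w).\tag{1}$$

The *conflict* $\sum_m\|\theta_m-w^*\|_m^2$ is the loss incurred by serving all domains with one model. For $\delta>0$, let $\Theta(\delta)$ contain all $\theta=(\theta_m)$ with conflict at most $\delta^2$. Our benchmark is
$$\mathcal R=\inf_{\hat w}\sup_{\theta\in\Theta(\delta)}\mathbb E\,\mathcal E(\hat w).$$
The infimum is over all learners with values in $\mathbb R^d$. They may know the inputs, $\sigma$ and $\delta$.

### 2.2 A Cascade of Twin Networks

**Algorithm Procedure.** Let $J=1+\lfloor\log_2\rho\rfloor$ and $s_j=2^jn_{\min}$.

> **Algorithm 1 (twin cascade with parameter $\gamma\ge0$).**
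>
> 1. Train $w_0$ on the uniform mixture.
> 2. For $j=1,\dots,J$, freeze the twin $u=w_{j-1}$ and train
> $$w_j=\arg\min_w\sum_m\frac{n_m\mathcal L^m_{\rm train}(w)+s_j\|w-u\|_m^2}{n_m+\gamma s_j}.\tag{2}$$
> 3. Return $w_J$.

The term $\|w-u\|_m^2$ is the mean squared difference between the twins' predictions on domain $m$. Each round is therefore an ordinary regression. It replaces each label $y$ by $(n_my+s_jx^\top u)/(n_m+s_j)$ and gives domain $m$ the weight $(n_m+s_j)/(n_m+\gamma s_j)$. Only two models are stored. For $\gamma=1$ the mixture stays uniform and only the labels change.

**Risk Analysis.** For $t\ge0$ define
$$F_t=\Big(\sum_m\frac{\Sigma_m}{n_m+t}\Big)^{-1}-tI,\qquad F_\infty=\sum_mn_m\Sigma_m .$$
As $t$ grows, $F_t$ moves from a matrix harmonic mean of the sample sizes to their arithmetic mean. Write $\lambda_i$ for the $i$-th smallest eigenvalue. Define *effective sample sizes* $\nu_i=\nu_i(\gamma)$ and their reciprocal sum by
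$$\lambda_i(F_{\gamma\nu_i})=\nu_i,\qquad \Psi(\gamma)=\sum_{i=1}^d\frac1{\nu_i(\gamma)}.$$
Each $\nu_i$ is unique and lies in $[n_{\min},n_{\max}]$, and $\Psi$ is continuous and nonincreasing (Appendix A.1). Hence a unique $\gamma_*>0$ satisfies
$$\varepsilon_*:=\gamma_*\delta^2=\sigma^2\Psi(\gamma_*).$$

**Theorem 1.** *For every design and every $\delta>0$,*
$$\varepsilon_*/64\le\mathcal R\le35\,\varepsilon_* .$$

**Theorem 2.** *Let $\theta\in\Theta(\delta)$.*

*(a) Algorithm 1 satisfies $\mathbb E\,\mathcal E(w_J)\le J\gamma\delta^2+13J\sigma^2\Psi(\gamma)$. At $\gamma=\gamma_*$ this bound is $14J\varepsilon_*$.*

*(b) Given $p\in(0,1)$, there is a rule that selects among $2J+2$ values of $\gamma$ and uses neither $\delta$ nor validation data. With probability at least $1-p$, its output satisfies*
$$\mathcal E(\hat w)\le CJ\log\!\big((2J+2)/p\big)\,\varepsilon_*.$$

The ratios to $\mathcal R$ do not depend on the dimension, the number of domains, or any condition number.

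### 2.3 The Cascade Improves on Every Reweighting

For example weights $\omega\ge0$ that give a unique weighted least-squares solution, denote that solution by $w(\omega)$. The weights may depend on the inputs and on the true $\theta$, but not on the label noise. This covers importance weighting, selection by inputs, and mixtures over arbitrarily fine domains.

**Theorem 3.**

*(a) For every design, the mixture*
$$\alpha_m\propto\frac{n_m}{n_m+\gamma_*\sqrt{n_{\min}n_{\max}}}$$
*has risk at most $(1+2\sqrt\rho)\,\varepsilon_*$ on $\Theta(\delta)$. The solution of (1) therefore does too.*

*(b) For every integer $\rho\ge2$ there are a two-domain design, a number $\delta$ and an instance $\theta\in\Theta(\delta)$ such that*
$$\mathbb E\min_{\alpha\in\mathcal A}\mathcal E(w(\alpha))\ge c\sqrt\rho\;\mathcal R,\qquad \inf_\omega\mathbb E\,\mathcal E(w(\omega))\ge\frac{c\sqrt\rho}{\log^2\rho}\,\mathcal R .$$

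In the first inequality of (b), the mixture is chosen after seeing the training data and with exact knowledge of the validation loss. It therefore applies to every method that selects a mixture and then minimizes the mixed training loss.

| Procedure | Worst-case ratio to $\mathcal R$, for $\rho\ge2$ |
|---|---|
| Uniform mixture | $\Theta(\rho)$ |
| Exact solution of (1) | $\Theta(\sqrt\rho)$ |
| Best example weights | $\sqrt\rho$, up to a factor $O(\log^2\rho)$ |
| Twin cascade | $O(\log\rho)$ |

The mixture in (a) lies between the uniform and the natural proportions. It moves toward the natural ones as the estimation error grows relative to the conflict. This agrees with the trend across model sizes reported in [1].

### 2.4 The Cascade Beyond Fixed-Design Least Squares

**Proposition 1.**

*(a) **Weight decay and kernels.** Allow $\sum_m\Sigma_m$ to be singular, and let $K\succ0$. Consider all $\theta$ such that $\sum_m\|\theta_m-w\|_m^2\le\delta^2$ for some $w$ with $w^\top Kw\le1$. Let $\mathcal R_K$ be the minimax risk on this class. Add a domain $0$ with*
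$$\Sigma_0=4\delta^2K,\qquad\mathcal L^0_{\rm train}(w)=\|w\|_0^2,\qquad n_0=\max\{n_{\max},\sigma^2d/\delta^2\}.$$
*The cascade for the enlarged problem, with that problem's $J$ and $\gamma_*$, has risk at most $CJ(\mathcal R_K+\delta^2)$.*

*(b) **Random inputs.** Let the inputs of domain $m$ be i.i.d. with known second moment $\Sigma_m$ and $\mathbb E(x^\top u)^4\le\kappa\|u\|_m^4$ for all $u$. Measure validation loss on fresh inputs, and restrict $\Theta(\delta)$ to $\max_m\|\theta_m\|_m\le\sigma$. Train with*
$$\mathcal L^m_{\rm train}(w)=\|w\|_m^2-\frac2{n_m}\sum_iy_{mi}x_{mi}^\top w.$$
*The cascade at $\gamma_*$ has risk at most $14(1+\kappa)J\varepsilon_*$. If $\varepsilon_*+\delta^2\le\sigma^2$, every learner has worst-case risk at least $\varepsilon_*/64$.*

*(c) **Cross-entropy.** Let $p_w(y\mid x)\propto e^{\langle w,\phi(x,y)\rangle}$ on finite alphabets, and fix $w^\circ$. Repeat each input $k$ times, with independent labels from $p_{w^\circ+\theta_m/\sqrt k}$ in domain $m$. Let $\Sigma_m$ be the domain's average Fisher information at $w^\circ$, normalized as before. In Algorithm 1, use cross-entropy and replace $\|w-u\|_m^2$ by the average of $\mathrm{KL}(p_u\|p_w)$.*

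*As $k\to\infty$, the excess cross-entropy multiplied by $2k$ converges in law to $\mathcal E(w_J)$ in the model of Section 2.1 with $\sigma=1$. On the same scale, the minimax risk over $\Theta(\delta)$ has limit inferior at least $\varepsilon_*/64$.*

## 3 Related Work

**Data Mixture Optimization.** DoReMi [3], DoGE [4] and TANDEM [1] learn domain weights with proxy models. The theory in [1, 5] concerns convergence for a given bi-level objective. Wang et al. [2] show that a train–target gap is necessary for lasting gains. For scarce domains, UniMax [6] caps the number of epochs, and Sedova et al. [7] fit scaling laws. The weights $n_m/(n_m+t)$ are a smooth version of such a cap and are classical in random-effects meta-analysis [8]. To our knowledge, the $\sqrt\rho$ price of mixing is new.

**Minimax Regression with Several Sources.** Wu et al. [9] determine the minimax risk under an ellipsoid constraint when the domains share one parameter. Their domains enter through the pooled information $F_\infty$, whereas conflict brings in the whole family $F_t$. The closest work allowing different parameters is by Lei et al. [10] and Zhang et al. [11]. They treat one source and one target, and direction-dependent weights already appear there. Two covariances can be diagonalized simultaneously, which generally fails for three or more.

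General results on ellipsoidal classes [12, 13] show that linear estimators obtained by convex optimization over matrices are nearly minimax. We add an explicit solution for the multi-domain problem, a way to attain it by ordinary training, and the comparison with reweighting.

**Self-Distillation.** Training against a frozen copy appears in [14, 15], and empirical schedules that reduce upsampling appear in [16]. Recursion (2) is related to nonstationary iterated Tikhonov regularization [17], but its data weights and its metric both change between rounds. Our proofs use Arveson's distance formula [18, 19], Assouad's method [20] and Lepski's rule [21].

## 4 Conclusion

With scarce and conflicting domains, solving the bi-level mixture problem exactly can still leave a factor $\sqrt\rho$ in excess loss. The obstacle is that different features need different weights. For linear models, twins that exchange labels supply those weights implicitly and come within a logarithmic factor of the minimax risk on every design.

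## A Minimax Risk and Optimality of the Cascade

### A.1 Preliminaries

Unmarked matrix norms are operator norms. Let $\mathcal H=\bigoplus_m\operatorname{range}(\Sigma_m)$, and define $X:\mathbb R^d\to\mathcal H$ by $Xw=(\Sigma_m^{1/2}w)_m$. Then $X^\top X=I$. Choose an isometry $Y$ with $XX^\top+YY^\top=I$. Let $N$ multiply block $m$ by $n_m$, and write $\|z\|_N^2=z^\top Nz$.

Define $y\in\mathcal H$ by $\Sigma_m^{1/2}y_m=n_m^{-1}\sum_iy_{mi}x_{mi}$. Up to a constant, $\mathcal L^m_{\rm train}(w)=\|(Xw-y)_m\|^2$. Moreover,
$$y=\mu+\xi,\qquad\mu=(\Sigma_m^{1/2}\theta_m)_m=Xw^*+v,\qquad X^\top v=0,\qquad\operatorname{Cov}\xi=\sigma^2N^{-1}.$$
The conflict equals $\|v\|^2$, and every $\mu\in\mathcal H$ arises from some $\theta$. Our upper bounds in expectation use only $\mathbb E\xi=0$ and $\operatorname{Cov}\xi\preceq\sigma^2N^{-1}$.

**Lemma 1.** *Let $t\ge0$.*

*(a) $u^\top F_tu=\min\{\|z\|_N^2+t\|Y^\top z\|^2:X^\top z=u\}$.*

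*(b) $F_t$ is nondecreasing in $t$, and $n_{\min}I\preceq F_t\preceq F_\infty\preceq n_{\max}I$. If $t\le n_{\min}$, then $F_t\preceq2F_0$. If $t\ge n_{\max}$, then $F_\infty\preceq2F_t$.*

*(c) Let $\hat w_t$ be trained with $\alpha_m\propto n_m/(n_m+t)$. Its bias is $Z_tv$ and its covariance is $\sigma^2\Gamma_t$, where $Z_tZ_t^\top\preceq tF_t^{-1}$ and $\Gamma_t\preceq F_t^{-1}$.*

*Proof.* (a) For $A\succ0$, the minimum of $z^\top Az$ subject to $X^\top z=u$ is $u^\top(X^\top A^{-1}X)^{-1}u$. Apply this with $A=N+t$, using $\|Y^\top z\|^2=\|z\|^2-\|u\|^2$.

(b) Monotonicity follows from (a). The outer bounds follow from $\|z\|\ge\|u\|$ and from the choice $z=Xu$. For $t\le n_{\min}$, use $t\|Y^\top z\|^2\le\|z\|_N^2$. For $t\ge n_{\max}$, use $\|Xu\|_N^2\le2\|z\|_N^2+2t\|Y^\top z\|^2$.

(c) Put $a=N(N+t)^{-1}$, $C_t=X^\top aX$ and $D_t=X^\top(N+t)^{-1}X$. Then $C_t+tD_t=I$ and $F_t=D_t^{-1}C_t$. Since $\hat w_t=C_t^{-1}X^\top ay$, we have
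$$Z_t=C_t^{-1}X^\top a(I-XX^\top),\qquad\Gamma_t=C_t^{-1}X^\top a^2N^{-1}XC_t^{-1}.$$
The identity $a^2(I+tN^{-1})=a$ gives
$$Z_tZ_t^\top+t\Gamma_t=C_t^{-1}-I=tF_t^{-1}.$$
This proves the claim for $t>0$. For $t=0$ we have $Z_0=0$ and $\Gamma_0=F_0^{-1}$. ∎

By (a), $F_{\gamma s}/s$ is continuous and strictly decreasing in $s$. By (b), each of its eigenvalues equals $1$ at exactly one $s$, which lies in $[n_{\min},n_{\max}]$. Thus $\nu_i(\gamma)$ is well defined, continuous and nondecreasing in $\gamma$.

Fix $\gamma$ and put $t_j=\gamma s_j$. Let $k_j$ be the number of eigenvalues of $F_{t_j}$ strictly below $s_j$. Then $k_j=\#\{i:\nu_i<s_j\}$, so $k_0=0$ and $k_J=d$. Summing a geometric series for each $i$, and using $\nu_i\le\lambda_i(F_\infty)$, gives
$$\sum_{j=1}^J\frac{k_j}{s_j}\le2\Psi(\gamma),\qquad\frac d{n_{\max}}\le\operatorname{tr}F_\infty^{-1}\le\Psi(\gamma).\tag{3}$$

### A.2 Proof of Theorem 1

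**Lower bound.** Take $\gamma=\gamma_*$. Successively choose unit vectors $u_i$ orthogonal to $u_1,\dots,u_{i-1}$, with $u_i$ in the span of the first $i$ eigenvectors of $F_{\gamma\nu_i}$. Then $u_i^\top F_{\gamma\nu_i}u_i\le\nu_i$. Lemma 1(a) supplies vectors $z_i$ with
$$X^\top z_i=u_i/\sqrt{\nu_i},\qquad\|z_i\|_N^2+\gamma\nu_i\|Y^\top z_i\|^2\le1.$$
For uniformly random $\tau\in\{\pm1\}^d$, set
$$\mu_\tau=\frac\sigma4\sum_i\tau_iz_i=Xw_\tau+v_\tau,\qquad X^\top v_\tau=0.$$
Then
$$\|w_\tau\|^2=\frac{\varepsilon_*}{16},\qquad\mathbb E\|v_\tau\|^2\le\frac{\sigma^2\Psi(\gamma)}{16\gamma}=\frac{\delta^2}{16}.\tag{4}$$

**Lemma 2.** *If a set $\mathcal G$ of sign vectors has probability at least $7/8$, every learner satisfies $\max_{\tau\in\mathcal G}\mathbb E_\tau\|\hat w-w_\tau\|^2\ge\varepsilon_*/64$.*

*Proof.* The data laws for neighboring sign vectors have KL divergence $\|\sigma z_i/2\|_N^2/(2\sigma^2)\le1/8$. By Pinsker's inequality their total variation distance is at most $1/4$. Hence $\hat\tau_i=\operatorname{sign}\langle\hat w,u_i\rangle$ is wrong with probability at least $3/8$. Orthogonality of the $u_i$ gives
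$$\|\hat w-w_\tau\|^2\ge\ell:=\frac{\sigma^2}{16}\sum_i\frac{\mathbf 1\{\hat\tau_i\ne\tau_i\}}{\nu_i}.$$
Since $\ell\le\varepsilon_*/16$, we obtain $\mathbb E[\ell\mathbf 1_{\mathcal G}]\ge(3/8-1/8)\,\varepsilon_*/16$. ∎

By (4) and Markov's inequality, $\mathcal G=\{\|v_\tau\|\le\delta\}$ has probability at least $15/16$. This proves the lower bound.

**Upper bound.** We use the block-matrix form of Arveson's distance formula [18], which also follows by iterating Parrott's theorem [19].

> Let $(G_j)$ and $(Q_j)$ be finite increasing chains of orthogonal projections on the target and source of a matrix $T$. There is a matrix $Z$ with $G_j^\perp ZQ_j=G_j^\perp TQ_j$ for all $j$ and $\|Z\|=\max_j\|G_j^\perp TQ_j\|$.

Put $\Omega=Y^\top N^{-1}Y$ and $B=X^\top N^{-1}Y\Omega^{-1/2}$. Block inversion gives $X^\top N^{-1}X-BB^\top=F_\infty^{-1}$. Lemma 1(a) and the Woodbury identity then give
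$$F_t^{-1}=X^\top(N+tYY^\top)^{-1}X=F_\infty^{-1}+B(I+t\Omega)^{-1}B^\top.\tag{5}$$
For any $Z$, the estimator $X^\top y+ZY^\top y$ has bias $ZY^\top v$ and covariance $\sigma^2(F_\infty^{-1}+EE^\top)$, where $E=Z\Omega^{1/2}+B$.

Take $\gamma=\gamma_*$. Let $G_j$ project onto the span, over all $i\le j$, of the eigenvectors of $F_{t_i}$ with eigenvalue below $s_i$. Then
$$G_0=0,\qquad G_J=I,\qquad\operatorname{rank}(G_j-G_{j-1})\le k_j,\qquad G_j^\perp F_{t_j}^{-1}G_j^\perp\preceq I/s_j.$$
Let $Q_j$ be the spectral projection of $t_j\Omega$ on $(1,\infty)$. These projections also increase with $j$. The matrix $2(I+t_j\Omega)^{-1}$ dominates both $(t_j\Omega)^{-1}Q_j$ and $Q_j^\perp$. Thus (5) yields
$$\|G_j^\perp B\Omega^{-1/2}Q_j\|^2\le2\gamma,\qquad\|G_j^\perp BQ_j^\perp\|^2\le2/s_j.$$

Apply the distance formula to $T=-B\Omega^{-1/2}$. It gives $Z$ with $\|Z\|^2\le2\gamma$ and $G_j^\perp EQ_j=0$ for all $j$. Also $\|Z\Omega^{1/2}Q_j^\perp\|^2\le2\gamma/t_j=2/s_j$. Therefore
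$$\|G_j^\perp E\|^2=\|G_j^\perp EQ_j^\perp\|^2\le8/s_j.$$
By (3),
$$\|E\|_F^2=\sum_{j=1}^J\|(G_j-G_{j-1})E\|_F^2\le\sum_{j=1}^J\frac{8k_j}{s_{j-1}}\le32\Psi(\gamma).$$
The risk is at most $2\gamma\delta^2+33\sigma^2\Psi(\gamma)=35\varepsilon_*$. ∎

### A.3 Proof of Theorem 2

**(a)** The normal equation of (2) is
$$(C_{t_j}+s_jD_{t_j})w_j=C_{t_j}\hat w_{t_j}+s_jD_{t_j}w_{j-1}.$$
Multiplying by $D_{t_j}^{-1}$ gives
$$w_j=R_jw_{j-1}+(I-R_j)\hat w_{t_j},\qquad R_j=s_j(s_jI+F_{t_j})^{-1}.$$
We will use the identity
$$(I-R_j)F_{t_j}^{-1}(I-R_j)=R_j(I-R_j)/s_j\preceq I/(4s_j).\tag{6}$$

*Bias.* Let $b_j=\mathbb Ew_j-w^*$. Then $b_0=0$ and $b_j=R_jb_{j-1}+(I-R_j)Z_{t_j}v$. If $\gamma=0$, all $b_j$ vanish. Otherwise consider the block row
$$A_j=\big[\,R_j,\ \ \gamma^{-1/2}(I-R_j)Z_{t_j}\,\big].$$
By Lemma 1(c) and (6), $A_jA_j^\top\preceq R_j^2+R_j(I-R_j)\preceq I$. Since $A_j$ maps $(b_{j-1},\sqrt\gamma\,v)$ to $b_j$, we get $\|b_j\|^2\le\|b_{j-1}\|^2+\gamma\delta^2$. Hence $\|b_J\|^2\le J\gamma\delta^2$.

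*Variance.* Put $\Pi_j=R_J\cdots R_{j+1}$, with $\Pi_J=I$. Then
$$w_J=\Pi_0w_0+\sum_{j=1}^J\Pi_j(I-R_j)\hat w_{t_j}.$$
The covariance of $w_0$ is at most $\sigma^2I/s_0$. Minkowski's inequality, (6) and Cauchy–Schwarz give
$$\mathbb E\|w_J-\mathbb Ew_J\|^2\le\sigma^2\Big(\frac{\|\Pi_0\|_F}{\sqrt{s_0}}+\sum_{j=1}^J\frac{\|\Pi_j\|_F}{2\sqrt{s_j}}\Big)^2\le\sigma^2\Big(1+\frac J4\Big)S,$$
where $S=\sum_{j=0}^J\|\Pi_j\|_F^2/s_j$. This step needs no independence between rounds.

All but $k_j$ eigenvalues of $R_j$ are at most $1/2$, and $\|\Pi_j\|\le1$. Therefore
$$\|\Pi_{j-1}\|_F^2=\operatorname{tr}(\Pi_jR_j^2\Pi_j^\top)\le\tfrac14\|\Pi_j\|_F^2+k_j.$$
Divide by $s_{j-1}=s_j/2$ and sum over $j$ to get
$$S\le\frac d{s_J}+\frac S2+2\sum_{j=1}^J\frac{k_j}{s_j}.$$
By (3), $S\le10\Psi(\gamma)$. The variance is thus at most $13J\sigma^2\Psi(\gamma)$.

**(b)** Set $\gamma_0=0$ and $\gamma_l=2^{l-1-J}$ for $1\le l\le2J+1$. Lemma 1(b) and (3) give
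$$\Psi(0)\le2\Psi(\gamma_1),\qquad\Psi(\gamma_{2J+1})\le2\operatorname{tr}F_\infty^{-1}\le2\Psi(\gamma_*).\tag{7}$$
Let $w^{(l)}$ be the output of the cascade at $\gamma_l$. Define the nonincreasing radii
$$r_l=\Big(1+\sqrt{2\log((2J+2)/p)}\Big)\sqrt{13J\sigma^2\Psi(\gamma_l)}.$$
Call $l$ *accepted* if $\|w^{(l)}-w^{(i)}\|\le4r_i$ for all $i<l$. The rule returns the output with the largest accepted index.

By Gaussian concentration and a union bound, with probability at least $1-p$ we have $\|w^{(l)}-\mathbb Ew^{(l)}\|\le r_l$ for all $l$. Work on this event. Let $q$ be the first index with $\gamma_q\ge\gamma_*$, or $2J+1$ if there is none.

Suppose $q=1$. The output is within $4r_0$ of the unbiased estimator $w^{(0)}$, so its error is at most $5r_0$. By (7), $\sigma^2\Psi(0)\le2\varepsilon_*$, which gives the claim.

Suppose $q\ge2$. Then $\gamma_q\le2\gamma_*$, so every index up to $q$ has bias at most $\sqrt{2J\varepsilon_*}$. For $i<q$, this is at most $r_i$, because $\gamma_i<\gamma_*$. Hence $q$ is accepted, and the error is at most $5r_q+\sqrt{2J\varepsilon_*}$. Finally, $\sigma^2\Psi(\gamma_q)\le2\varepsilon_*$ by monotonicity or by (7). ∎

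## B Proof of Theorem 3

**(a)** Take $\gamma=\gamma_*$. If $t\ge\gamma\nu_i$, then $\lambda_i(F_t)\ge\nu_i$. Otherwise $t/\gamma<\nu_i$, and so $\lambda_i(F_t)>t/\gamma$. Thus $\operatorname{tr}F_t^{-1}\le\Psi(\gamma)+d\gamma/t$. Lemma 1 and (3) give
$$\mathbb E\,\mathcal E(\hat w_t)\le\frac{t\delta^2}{n_{\min}}+\sigma^2\operatorname{tr}F_t^{-1}\le\varepsilon_*\Big(\frac t{\gamma n_{\min}}+1+\frac{\gamma n_{\max}}t\Big).$$
Choose $t=\gamma\sqrt{n_{\min}n_{\max}}$.

For the first row of the table, the uniform mixture has risk $\sigma^2\operatorname{tr}F_0^{-1}\le\rho\,\varepsilon_*$. This order is attained with $d=1$, $\Sigma_1=\Sigma_2=1/2$ and $\delta\to0$.

**(b) The instance.** Let $\sigma=1$, $\eta=\rho^{-1/2}$, $n_1=n$ and $n_2=\rho n$, where $2^\rho$ divides $n$. The inputs are $(1,\sqrt\eta\,z)$ in domain 1 and $(1,z)$ in domain 2. Within each domain, every $z\in\{\pm1\}^\rho$ occurs equally often. Put
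$$\theta_1=(\Delta,0),\qquad\theta_2=(-\Delta,0),\qquad\Delta=\rho^{1/4}/\sqrt n,\qquad\delta^2=2\Delta^2.$$
We keep these unnormalized coordinates, in which $I\preceq\Sigma_1+\Sigma_2\preceq2I$. Here $w^*=0$ and $\mathcal E(w)\ge\|w\|^2$.

*The minimax risk is at most $7/n$.* Estimate the intercept by averaging the two domain means, and estimate the slopes from domain 2 alone. The intercept is unbiased with variance at most $1/(2n)$. The slopes have total variance $1/n$.

For any member of $\Theta(\delta)$, let $h_m$ be the slope part of $\theta_m-w^*$. Then $\eta h_1+h_2=0$ and $\eta\|h_1\|^2\le\delta^2$. The squared bias is therefore $\|h_2\|^2\le\eta\delta^2=2/n$. Doubling the sum of these three terms gives $\mathcal R\le7/n$.

*Mixtures.* The separate least-squares fits have intercepts $\Delta+e_1$ and $-\Delta+e_2$, and slopes
$$g_1\sim N(0,I/(\eta n)),\qquad g_2\sim N(0,I/(\rho n)).$$
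The four errors are independent centered Gaussians. With weight $\alpha$ on domain 1, the fitted intercept and slopes are
$$(2\alpha-1)\Delta+\alpha e_1+(1-\alpha)e_2,\qquad\frac{\alpha\eta g_1+(1-\alpha)g_2}{\alpha\eta+1-\alpha}.$$
The variable $V=\eta n\operatorname{dist}(g_1,\mathbb Rg_2)^2$ has law $\chi^2_{\rho-1}$. By Paley–Zygmund, $V\ge\rho/4$ with probability at least $1/12$. With probability at least $1/48$, this holds together with $e_1,e_2\le0$.

On that event, every $\alpha\le1/4$ gives squared intercept at least $\Delta^2/4$. Every $\alpha\ge1/4$ gives $g_1$ a coefficient of at least $\eta/4$, and hence squared slope norm at least $\eta V/(16n)\ge\sqrt\rho/(64n)$. This proves the first inequality.

*Example weights.* Normalize $\sum_i\omega_i=1$. Put $H=\sum_i\omega_ix_ix_i^\top$ and $\bar w=\mathbb Ew(\omega)$. Then
$$\mathbb E\,\mathcal E(w(\omega))\ge\|\bar w\|^2+\sum_i\omega_i^2\|H^{-1}x_i\|^2.\tag{8}$$
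We have $\|H\|\le2\rho$ and $\|x_i\|\ge1$. If $\sum_i\omega_i^2>\rho^3/n$, the last sum exceeds $\rho/(4n)$ and we are done. Assume otherwise.

Consider a domain with total weight at least $1/8$, and let $\pi$ be its normalized weights. By Jensen's inequality, the KL divergence of $\pi$ from uniform weights is at most $\log(n_m\sum_i\pi_i^2)\le\log(64\rho^4)$. For a unit vector $u$, uniform signs satisfy $\mathbb E e^{\langle u,z\rangle^2/4}\le\sqrt2$. The Donsker–Varadhan inequality therefore gives
$$\mathbb E_\pi\langle u,z\rangle^2\le L\|u\|^2\quad\text{for all }u,\qquad L=4\log(64\sqrt2\,\rho^4).\tag{9}$$
Let $A$ be the total weight of domain 1.

Suppose $A<1/8$, and take $\pi$ on domain 2. The vector $\bar w$ minimizes the weighted noiseless loss. The constant predictor $-\Delta$ has loss $4A\Delta^2$, so
$$\mathbb E_\pi(x^\top\bar w+\Delta)^2\le\frac{4A}{1-A}\Delta^2\le\frac47\Delta^2.$$
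The triangle inequality gives $\mathbb E_\pi(x^\top\bar w)^2\ge\Delta^2/25$. By (9), this expectation is at most $2L\|\bar w\|^2$. Hence $\|\bar w\|^2\ge\sqrt\rho/(50Ln)$.

Suppose $A\ge1/8$, and take $\pi$ on domain 1, where $\|x\|^2=1+\sqrt\rho$ is constant. For every training input $x'$, (9) gives
$$\mathbb E_\pi\langle x,x'\rangle^2\le2+2\eta L\rho\le2L\|x\|^2.$$
Thus $\mathbb E_\pi x^\top Hx\le2L\|x\|^2$. Jensen's inequality over the spectrum of $H$ gives $\|H^{-1}x\|\ge\|x\|^3/(x^\top Hx)$. A second use of Jensen gives $\mathbb E_\pi\|H^{-1}x\|\ge\|x\|/(2L)$. By Cauchy–Schwarz over the $n$ examples of domain 1, the last sum in (8) is at least
$$\frac{A^2}n\big(\mathbb E_\pi\|H^{-1}x\|\big)^2\ge\frac{\sqrt\rho}{256L^2n}.$$
Together with $\mathcal R\le7/n$, the two cases prove the second inequality. ∎

## C Proof of the Proposition

**(a)** Let $\varepsilon^+$ denote $\varepsilon_*$ for the enlarged design at radius $\delta$. Write $|w|^2=\sum_{m\ge1}\|w\|_m^2$. For the original problem,
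$$\mathcal E(w)=|w-w^*|^2\le\sum_{m\ge1}\|\theta_m-w\|_m^2.$$

Extend an instance of the class by $\theta_0=0$, with no noise in block 0. Its conflict is at most $5\delta^2$. Its enlarged optimum $w^+$ therefore satisfies $\mathcal E(w^+)\le5\delta^2$. Theorem 2(a) gives $\mathbb E|w_J-w^+|^2\le18J\varepsilon^+$, so
$$\mathbb E\,\mathcal E(w_J)\le36J\varepsilon^++10\delta^2.$$

It remains to bound $\varepsilon^+$. Build the hypercube of Appendix A.2 for the enlarged design. Block 0 satisfies $\mathbb E\|(\mu_\tau)_0\|^2\le\sigma^2d/(16n_0)\le\delta^2/16$. Hence the set
$$\mathcal G=\{\|v_\tau\|\le\delta,\ \|(\mu_\tau)_0\|\le\delta\}$$
has probability at least $7/8$. On $\mathcal G$ we have $\|w_\tau\|_0\le2\delta$, that is, $w_\tau^\top Kw_\tau\le1$. The other blocks therefore define an instance of the class, and $|w_\tau-w^*|\le\delta$.

Given a learner $\hat w$ for the class, let $\tilde w$ be a projection of $\hat w$ onto $\{w^\top Kw\le1\}$ in the seminorm $|\cdot|$. On $\mathcal G$,
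$$|\tilde w-w_\tau|^2+\|\tilde w-w_\tau\|_0^2\le|\hat w-w_\tau|^2+16\delta^2\le2\mathcal E(\hat w)+18\delta^2.$$
Lemma 2 gives $\varepsilon^+/64\le2\mathcal R_K+18\delta^2$, as required.

**(b)** For an example $(x,y)$ from domain $m$, Cauchy–Schwarz gives
$$\mathbb E[y^2(x^\top u)^2]\le(1+\kappa)\sigma^2\|u\|_m^2.$$
The representation in Appendix A.1 thus holds with $\mathbb E\xi=0$ and $\operatorname{Cov}\xi\preceq(1+\kappa)\sigma^2N^{-1}$. The upper bound follows from the proof of Theorem 2(a).

The KL divergence between two instances is still $\|\mu-\mu'\|_N^2/(2\sigma^2)$, so Lemma 2 applies unchanged. If $\|v_\tau\|\le\delta$, then (4) gives $\|\mu_\tau\|^2\le\varepsilon_*/16+\delta^2\le\sigma^2$. These vertices belong to the restricted class.

**(c)** Write $w=w^\circ+h/\sqrt k$ and $u=w^\circ+h'/\sqrt k$. Taylor expansion of the log-partition function gives
$$2k\big(\mathcal L^m_{\rm train}(w)-\mathcal L^m_{\rm train}(w^\circ)\big)=\|h\|_m^2-2b_{m,k}^\top h+o(1),$$
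with a deterministic remainder that is uniform on compact sets. By the Lindeberg central limit theorem, the independent scaled scores $b_{m,k}$ converge in law to $N(\Sigma_m\theta_m,\Sigma_m/n_m)$. Likewise, $2k$ times the average KL term tends to $\|h-h'\|_m^2$, and $2k$ times the excess loss tends to $\|h-w^*\|^2$. Both limits are uniform on compact sets.

By Skorokhod's representation theorem, we may assume that the scores converge almost surely. Each round then minimizes a convex function that converges to the strictly convex quadratic of Algorithm 1. Minimizers therefore exist eventually and converge, by induction on the round. This proves convergence in law.

For the lower bound, use the finite hypercube of Appendix A.2. Its KL divergences converge to their Gaussian values. By convexity, the scaled excess loss is at least $\min\{\|h-w_\tau\|^2,\varepsilon_*\}-o(1)$, uniformly in $h$. It is thus at least $\ell-o(1)$, and the proof of Lemma 2 applies. ∎

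## D Limitations and Future Works

The results concern models that are linear in fixed features, and the cross-entropy statement is local and asymptotic. We prove nothing about feature learning and report no experiments. The guarantees are minimax over a conflict budget. On a particular instance, a tuned mixture may do better by exploiting cancellations between domains, so the two procedures can usefully be compared on validation data. It remains open whether a procedure built only from ordinary training rounds can remove the factor $\log\rho$.
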